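# Understanding Central Flows with Elementary Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Central flows (Cohen et al., 2025) model the time-averaged behavior of optimizers at the edge of stability. A principal result of this theory is that the stationary preconditioner of RMSProp is the unique solution of a convex program involving the Hessian. The obstacle to proving this is that the objective is not strictly convex, and the existing proof falls back on a uniqueness theorem for semidefinite programs. We observe that the obstacle depends on the choice of coordinates: written in terms of shifted *step sizes*, the program is strictly convex. Uniqueness then needs no duality theory, and optimality of the stationary preconditioner follows from the AM–GM inequality. We also give short proofs of the theory's other two results, the characterization of the gradient descent central flow and the monotone effect of the hyperparameters of Scalar RMSProp. All proofs are self-contained and allow any number of unstable eigenvalues.

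## 1 Introduction

Full-batch optimizers in deep learning tend to oscillate along the directions of highest curvature. Cohen et al. (2025) model the center of these oscillations by a differential equation, the *central flow*. That optimizers follow this flow is a claim they support by experiment, and they label no statement a theorem. What they prove is one group of results about the flow for each of three optimizers.

We take their main theorem to be the result for RMSProp: its stationary preconditioner is the unique solution of a convex program. We reprove the other two groups as well, so that the whole mathematical core is covered.

We begin in Section 3 with gradient descent, whose central flow is a projected gradient flow that decreases the loss (Theorem 1). In Section 4 we turn to Scalar RMSProp, where one chain of inequalities handles both hyperparameters (Theorem 2). Section 5 contains the main theorem (Theorem 3). Its proof rests on the following observation.

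> The set of stable preconditioners is convex in the preconditioner. After a shift, it is also convex in the *inverse* preconditioner, and in that variable the objective is strictly convex.

Each section states its result and explains the idea. The complete proofs are in Appendix A. None of them invokes a lemma of Cohen et al. or a theorem on semidefinite programming.

## 2 Related Work

**Edge of stability.** Cohen et al. (2021) documented that gradient descent holds the top Hessian eigenvalue near $2/\eta$, and Damian et al. (2023) traced this to third-order terms in the loss. The central flows, and the original forms of Theorems 1–3, are due to Cohen et al. (2025).

**Deriving central flows.** Berthier (2026) obtains the gradient descent flow by a formal multiple-scales expansion. Triggiano (2026) proves an averaging principle for a structured class of losses with one unstable direction. Regis and Chewi (2026) rederive the flow from a variational principle and extend it to momentum. These works ask where the flows come from, whereas we take the flows as given. We know of no later proof of Theorem 2 or Theorem 3.

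**Minimum-trace problems.** At zero gradient, the RMSProp program is essentially the dual of the MaxCut relaxation. Delorme and Poljak (1993) proved that this dual has a unique solution. De Carli Silva and Tunçel (2018, Proposition 1) give a generalization, proved by comparing kernels and constructing a feasible perturbation. Cohen et al. reduce their uniqueness statement to that proposition. Related uniqueness theorems appear in minimum trace factor analysis (ten Berge et al., 1981; Della Riccia and Shapiro, 1982). Another familiar route recovers the minimizer from complementary slackness, but it first needs an optimal multiplier. Our substitution needs neither a perturbation nor a multiplier. It amounts to taking a harmonic mean, whose order properties are classical (Anderson and Duffin, 1969). We have not seen it used for this uniqueness statement, although an argument this elementary may have been noticed before.

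**Borrowed techniques.** We use Moreau's (1962) characterization of projection onto a cone, the logarithmic barrier (see Vandenberghe and Boyd, 1996), and the relative-entropy Lyapunov function of mirror flows (see Alvarez et al., 2004). Differentiating a complementarity constraint is standard in contact mechanics (Stewart, 2011). That step, and the comparison of two complementary pairs, also appear in Cohen et al.

## 3 Gradient Descent

Let $L:\mathbb R^d\to\mathbb R$ be three times differentiable, with Hessian $H(w)$ and sharpness $S(w):=\lambda_{\max}(H(w))$. We write $\nabla H[z]$ for the derivative of $H$ in the direction $z$. For a symmetric matrix $\Sigma$, define the vector $n(\Sigma)$ by

$$\langle n(\Sigma),z\rangle=\tfrac12\langle\Sigma,\nabla H[z]\rangle\qquad\text{for all }z.$$

This is the curvature penalty exerted by oscillations with covariance $\Sigma$.

The notation $0\preceq X\perp Y\succeq0$ means that $X,Y$ are positive semidefinite (PSD) and $\langle X,Y\rangle=\operatorname{tr}(XY)=0$. For a subspace $\mathcal U$, the symbol $\succeq_{\mathcal U}$ compares quadratic forms on $\mathcal U$, and $\operatorname{Sym}(\mathcal U)$ denotes the symmetric matrices with range in $\mathcal U$. We say that *full rank* holds on $\mathcal U$ if $n$ is injective on $\operatorname{Sym}(\mathcal U)$.

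### 3.1 The Dynamics of the Gradient Descent Central Flow

Fix a learning rate $\eta>0$ and set $A(w):=\frac2\eta I-H(w)$. A point is *stable* if $A(w)\succeq0$. At a stable point, define the critical subspace, the cone of allowed directions, and the candidate velocity:

$$\mathcal U:=\ker A(w),\qquad T:=\{z:\nabla H[z]\preceq_{\mathcal U}0\},\qquad v(\Sigma):=-\eta\,[\nabla L(w)+n(\Sigma)].$$

The central flow has three formulations, each imposed for almost all $t$.

1. **Complementarity:** $\dot w=v(\Sigma)$ for some $\Sigma$ with $0\preceq\Sigma\perp A(w)\succeq0$.
2. **ODE:** $\dot w=v(\Sigma)$, where $\Sigma$ solves the semidefinite complementarity problem
$$\Sigma\in\operatorname{Sym}(\mathcal U),\qquad 0\preceq\Sigma\perp-\nabla H[v(\Sigma)]\succeq_{\mathcal U}0.\tag{1}$$
3. **Projection:** $\dot w=\operatorname{proj}_T[-\eta\nabla L(w)]$.

### 3.2 Understanding the Flow via a First Derivative Test

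Hold the covariance fixed at $\Sigma(t)$ and let only the weights move. The quantity $\langle\Sigma(t),A(w(\cdot))\rangle$ is nonnegative and vanishes at time $t$, so its derivative there is zero. Thus the curvature penalty is orthogonal to the velocity, which leads to the following result (Cohen et al., Propositions 1–2 and Appendix A.2).

**Theorem 1.** *Let $w(t)$ be a locally absolutely continuous curve of stable points. Formulations 1 and 2 are equivalent and imply formulation 3. Wherever full rank holds on $\mathcal U$, problem (1) has exactly one solution. If full rank holds along the curve, all three formulations are equivalent. Under any of them, for almost all $t$,*

$$-\eta\|\nabla L(w)\|^2\;\le\;\frac{dL(w)}{dt}=-\frac{\|\dot w\|^2}{\eta}\;\le\;0 .$$

The proof is in Appendix A.2. It requires no continuity of $\Sigma(t)$.

## 4 Scalar RMSProp

Scalar RMSProp divides the gradient by $\sqrt\nu$, where $\nu$ is a moving average of the squared gradient norm with decay $\beta_2$.

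### 4.1 The Dynamics of the Scalar RMSProp Central Flow

With $\gamma:=(1-\beta_2)/\beta_2$, the flow is

$$\dot w=-\frac{\eta}{\sqrt\nu}[\nabla L+n(\Sigma)],\qquad \dot\nu=\gamma\Big[\|\nabla L\|^2+\frac{4\nu}{\eta^2}\operatorname{tr}\Sigma-\nu\Big],$$

and stability requires the sharpness to be at most the threshold $2\sqrt\nu/\eta$.

Fix $w$ with $S:=S(w)>0$, and let $\mathcal U$ be the top eigenspace of $H(w)$. Start the flow at the edge of stability, that is, at $\nu=\eta^2S^2/4$. Write $\Sigma$ for the initial covariance and $\tau:=\operatorname{tr}\Sigma$. Substituting into the flow, the weights start with velocity $v$ and the threshold changes at rate $r(\tau)$, where

$$v=-\frac2S[\nabla L+n(\Sigma)],\qquad r(x):=2\gamma S\left[\frac{x+\|\nabla L\|^2/S^2}{\eta^2}-\frac14\right].\tag{2}$$

The ODE formulation of the flow defines $\Sigma$ by

$$\Sigma\in\operatorname{Sym}(\mathcal U),\qquad 0\preceq\Sigma\perp r(\tau)I-\nabla H[v]\succeq_{\mathcal U}0.\tag{3}$$

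Let $s$ be the right derivative of the sharpness at time zero.

### 4.2 Understanding the Hyperparameters via a Comparison

**Warm-up: one unstable eigenvalue.** In this case $s=\langle\nabla S,v\rangle$ is a decreasing affine function of $\tau$ that does not involve the hyperparameters. The rate $r$ is an increasing affine function. The flow selects the point where the two lines cross, or $\tau=0$ if they cross at a negative value. Lowering the line $r$ therefore raises $\tau$ and lowers $s$.

**The general case.** The same comparison works with any number of unstable eigenvalues, and gives the monotonicity result of Cohen et al. (Appendix A.3).

**Theorem 2.** *Assume full rank on $\mathcal U$, and let $\eta>0$ and $\beta_2\in(0,1]$.*

- *(a) If $(\tau,s)$ and $(\tilde\tau,\tilde s)$ arise from any two hyperparameter settings, then $\tau\ge\tilde\tau$ implies $s\le\tilde s$.*
- *(b) For fixed $\beta_2$, $\tau$ is non-decreasing in $\eta$. Hence $s$ is non-increasing in $\eta$.*
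- *(c) For fixed $\eta$, $\tau$ is monotone in $\beta_2$. Hence $s$ is monotone in the opposite direction.*

*If $\beta_2$ is restricted to $(0,1)$, these conclusions hold for any solutions of (3), without the rank assumption.*

The proof is in Appendix A.3.

## 5 RMSProp

RMSProp keeps one moving average per coordinate and uses the preconditioner $P(\nu):=\operatorname{diag}(\sqrt\nu/\eta)$. We first describe its stationary states, then state the main theorem, and finally examine the theorem's boundary cases.

### 5.1 The Dynamics of the Preconditioner

Fix the weights, with gradient $g\in\mathbb R^d$ and symmetric Hessian $H$. Under the central flow,

$$\dot\nu_i=\gamma\Big[g_i^2+\frac{4}{\eta^2}\nu_i\Sigma_{ii}-\nu_i\Big],\qquad 0\preceq\Sigma\perp2P(\nu)-H\succeq0.\tag{4}$$

Call $(\nu,\Sigma)$, with $\nu\ge0$, a *stationary pair* if

$$\nu_i=g_i^2+\frac4{\eta^2}\nu_i\Sigma_{ii},\qquad \Sigma_{ii}\le\frac{\eta^2}4,\qquad 0\preceq\Sigma\perp2P(\nu)-H\succeq0.\tag{5}$$

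The middle condition follows from the first whenever $\nu_i>0$. It is therefore no restriction at states where RMSProp, which divides by $\sqrt\nu$, is defined. Section 5.3 explains why it is needed when $\nu_i=0$.

### 5.2 Deriving the Stationary Preconditioner

Consider the program

$$\min_{P\text{ diagonal},\;P\succeq0}\;F(P):=\operatorname{tr}P+\frac1{\eta^2}\,g^\top P^{-1}g\qquad\text{subject to}\qquad H\preceq2P.\tag{6}$$

If $P_{ii}=0$, the term $g_i^2/P_{ii}$ is read as $0$ when $g_i=0$ and as $+\infty$ otherwise.

**Theorem 3 (main theorem).** *For every $g\in\mathbb R^d$, every symmetric $H$, and every $\eta>0$:*

- *(a) Program (6) has exactly one minimizer $\overline P$.*
- *(b) Every stationary pair satisfies $P(\nu)=\overline P$.*
- *(c) A stationary pair exists.*

*In particular, there is exactly one stationary $\nu$.*

Parts (a) and (b) are the two propositions in Appendix A.4.1 of Cohen et al. Part (c) is asserted there without a separate proof.

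**Warm-up: a positive definite Hessian.** Suppose $H\succ0$, and use the step sizes $x_i=1/P_{ii}$ as variables. Matrix inversion reverses the semidefinite order, so (6) becomes

$$\min_{x>0}\;\sum_i\Big(\frac1{x_i}+\frac{g_i^2}{\eta^2}x_i\Big)\qquad\text{subject to}\qquad\operatorname{diag}(x)\preceq2H^{-1}.$$

The feasible set is still convex, and the objective is now strictly convex. Given two different optimal preconditioners, averaging their step sizes would produce a stable preconditioner that is strictly better.

**The general case.** For an arbitrary Hessian, we add the same multiple of the identity to both sides of the constraint before inverting. Coordinates with $g_i=0$ need no separate argument. The full proof is in Appendix A.4.

### 5.3 Understanding RMSProp via its Stationary Preconditioner

**Vanishing coordinates.** The original proof of (b) divides by $\nu$, and the statement fails at $\nu_i=0$ without the middle condition in (5). Take $\eta=2$, $g=0$, and

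$$H=\begin{pmatrix}0&2\\2&-1\end{pmatrix},\qquad\nu=(16,0),\qquad\Sigma=\begin{pmatrix}1&2\\2&4\end{pmatrix}.$$

The other two conditions hold, and $P(\nu)=\operatorname{diag}(2,0)$. However, $\operatorname{diag}(1,\frac12)$ is feasible and has smaller trace.

**The covariance need not be unique.** The discussion preceding the two original propositions also describes $\Sigma$ as unique, which fails in general. For $\eta=2$, $g=0$, $H=2I$ and $\nu=(4,\dots,4)$, every PSD matrix $\Sigma$ with unit diagonal satisfies (5).

**Convergence to stationarity.** At fixed weights, the dynamics (4) actually solve the program. This supplement is not needed for Theorem 3.

**Proposition 4.** *Let $\gamma>0$, and let $\nu(t)>0$ be locally absolutely continuous and satisfy (4) for almost all $t\ge0$. Then $P(\nu(t))\to\overline P$, and $F(P(\nu(t)))-F(\overline P)=O(1/t)$.*

## 6 Discussion

**What became shorter.** The original uniqueness proof differentiates the objective twice along a segment, isolates the coordinates where the gradient vanishes, builds an enlarged semidefinite program, and applies an external uniqueness theorem to it. One substitution replaces all four steps, and it also reproves uniqueness for the MaxCut dual. For Scalar RMSProp, two inequalities, (7) and (8) below, replace the analysis of a parametrized family of complementarity problems and its two separate applications. For gradient descent the saving is smaller, and consists mainly in dropping the right-continuity argument from the almost-everywhere statement.

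**What became stronger.** Theorem 2 compares any two hyperparameter settings and needs no rank assumption when $\beta_2<1$. Theorem 3 includes a proof of existence and covers vanishing coordinates.

## 7 Limitations

Our results, like those we reprove, concern the flows themselves. We do not prove that the discrete optimizers follow them, and no unconditional statement of that kind is true. On $L(x,y)=\frac12yx^2-y$, a loss also mentioned by Berthier (2026), start at $x=0$ and $0<y<2/\eta$. Gradient descent increases $y$ forever, while the central flow stops at $y=2/\eta$. We also do not address existence of trajectories, for which Cohen et al. refer to earlier literature. Finally, Proposition 4 holds the weights fixed, so it does not show that $\nu$ keeps up with moving weights.

## 8 Conclusion

The proved results about central flows follow from elementary arguments: a first derivative test for gradient descent, a comparison of two solutions for Scalar RMSProp, and a change of variables for RMSProp. The last of these shows that RMSProp's preconditioner is unique because its step sizes, suitably shifted, minimize a strictly convex function over a convex set.

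## Appendix A: Proofs

### A.1 Preliminaries

We use three textbook facts.

**Fact 1.** If $X,Y\succeq0$, then $\langle X,Y\rangle\ge0$, with equality exactly when $XY=0$.

**Fact 2.** If $X,Y\succ0$, then $X\succeq Y$ if and only if $X^{-1}\preceq Y^{-1}$.

**Fact 3.** A closed convex cone $C$ has a unique nearest point to any vector $a$. It is the point $z^*\in C$ such that $\langle a-z^*,z^*\rangle=0$ and $\langle a-z^*,z\rangle\le0$ for all $z\in C$.

### A.2 Gradient Descent

**Proof of Theorem 1.**

*Formulations 1 and 2.* By Fact 1, at a stable point the constraint in formulation 1 says exactly that $\Sigma\succeq0$ and $\Sigma\in\operatorname{Sym}(\mathcal U)$. So formulation 2 implies formulation 1.

Conversely, fix a time $t$ at which formulation 1 holds, and take any PSD $X\in\operatorname{Sym}(\mathcal U)$. The function $t'\mapsto\langle X,A(w(t'))\rangle$ is nonnegative and vanishes at $t$. Hence $\langle X,\nabla H[\dot w]\rangle=0$. The choices $X=\Sigma$ and $X=uu^\top$, for $u\in\mathcal U$, give (1).

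*Projection.* If $\Sigma$ solves (1), then $v=v(\Sigma)$ lies in $T$ and $\langle n(\Sigma),v\rangle=0$. Also $\langle n(\Sigma),z\rangle\le0$ for every $z\in T$. Since $-\eta\nabla L-v=\eta\,n(\Sigma)$, Fact 3 gives $v=\operatorname{proj}_T[-\eta\nabla L]$.

*Full rank.* If $n$ is injective on $\operatorname{Sym}(\mathcal U)$, the cone $C=\{n(X):0\preceq X\in\operatorname{Sym}(\mathcal U)\}$ is closed. For PSD $\Sigma\in\operatorname{Sym}(\mathcal U)$, the conditions in Fact 3 with $a=-\nabla L$ and $z^*=n(\Sigma)$ are exactly (1). So (1) has a unique solution. By the previous step its velocity is the projection, so formulation 3 implies formulation 2.

*Loss.* Under formulation 3, Fact 3 gives $\|\dot w\|^2=-\eta\langle\nabla L,\dot w\rangle=-\eta\,dL/dt$. Cauchy–Schwarz then gives $\|\dot w\|\le\eta\|\nabla L\|$. ∎

**Remark (breakpoints).** Suppose formulation 1 holds, $L$ is $C^3$, and $\Sigma(t)$ is right-continuous. Then (1) holds at every time. Indeed, $v(\Sigma(t))$ is right-continuous and equals $\dot w$ almost everywhere, so it is the right derivative everywhere. The relations $\Sigma\succeq0$, $\Sigma A=0$ and $\langle n(\Sigma),v\rangle=0$ pass to limits from the right. The one-sided derivative test with $X=uu^\top$ gives $v\in T$.

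### A.3 Scalar RMSProp

We first recall the standard formula

$$s=\max\{u^\top Eu:u\in\mathcal U,\ \|u\|=1\},\qquad E:=\nabla H[v].$$

To verify it, write $H(w(t))=H+tE+o(t)$. Testing against unit vectors in $\mathcal U$ bounds the lower limit of $(S(w(t))-S)/t$ from below by this maximum. If $u_t$ is a unit top eigenvector of $H(w(t))$, the same quotient is at most $u_t^\top Eu_t+o(1)$. Every limit point of $u_t$ as $t\downarrow0$ lies in $\mathcal U$, which gives the matching upper bound.

**Proof of Theorem 2.** The formula for $s$ gives $\langle X,E\rangle\le s\operatorname{tr}X$ for all PSD $X\in\operatorname{Sym}(\mathcal U)$. By (3), we have $s\le r(\tau)$ and $\langle\Sigma,E\rangle=\tau r(\tau)$. Together these imply

$$\langle\Sigma,E\rangle=\tau s,\qquad\text{and}\qquad s=r(\tau)\ \text{ whenever }\tau>0.$$

*(a)* Mark the quantities of a second setting with tildes. We have $\langle\Sigma,\tilde E\rangle\le\tau\tilde s$ and $\langle\tilde\Sigma,E\rangle\le\tilde\tau s$. By (2), $2n(\Sigma-\tilde\Sigma)=-S(v-\tilde v)$. Therefore

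$$(\tau-\tilde\tau)(s-\tilde s)\;\le\;\langle\Sigma-\tilde\Sigma,E-\tilde E\rangle\;=\;-S\|v-\tilde v\|^2.\tag{7}$$

If $\tau>\tilde\tau$, this gives $s\le\tilde s$. If $\tau=\tilde\tau$, it gives $v=\tilde v$ and hence $s=\tilde s$.

*The comparison.* Suppose $\tau>\tilde\tau$. For every $x\in[\tilde\tau,\tau]$,

$$r(x)\le r(\tau)=s\le\tilde s\le\tilde r(\tilde\tau)\le\tilde r(x).$$

Under full rank, $\Sigma\ne\tilde\Sigma$ forces $v\ne\tilde v$, so $s<\tilde s$ by (7). If instead $\gamma,\tilde\gamma>0$, then $r$ and $\tilde r$ are strictly increasing, so one of the two outer inequalities is strict. In either case,

$$\tau>\tilde\tau\quad\Longrightarrow\quad r<\tilde r\ \text{ on }[\tilde\tau,\tau].\tag{8}$$

*(b)* If $\eta\le\tilde\eta$ and $\gamma=\tilde\gamma$, then $r\ge\tilde r$ on $[0,\infty)$ by (2). So (8) forces $\tau\le\tilde\tau$.

*(c)* For fixed $\eta$, write $r(x)=2\gamma S(x-\tau_0)/\eta^2$, where $\tau_0:=\eta^2/4-\|\nabla L\|^2/S^2$. By (8), $\tau>\tilde\tau$ implies

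$$(\tilde\gamma-\gamma)(x-\tau_0)>0\qquad\text{for all }x\in[\tilde\tau,\tau].$$

Thus any two distinct values of $\tau$ lie strictly on the same side of $\tau_0$. Unless $\tau$ is constant, all its values therefore lie on one side. If they lie above $\tau_0$, the display shows that $\tau$ is non-increasing in $\gamma$. If they lie below, it shows that $\tau$ is non-decreasing in $\gamma$. Finally, $\gamma$ is decreasing in $\beta_2$.

The claims about $s$ in (b) and (c) follow from (a). ∎

### A.4 RMSProp

Rescale by setting

$$K=H/2,\qquad b=g/\eta,\qquad p=\sqrt\nu/\eta,\qquad Z=4\Sigma/\eta^2,$$

and write $P=\operatorname{diag}(p)$ and $Q=\operatorname{diag}(q)$. Program (6) minimizes $F(q)=\sum_i(q_i+b_i^2/q_i)$ over $q\ge0$ with $Q\succeq K$. The stationarity conditions (5) become

$$b_i^2=(1-Z_{ii})\,p_i^2,\qquad Z_{ii}\le1,\qquad 0\preceq Z\perp P-K\succeq0.\tag{9}$$

**Proof of Theorem 3.**

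*(a) The minimizer is unique.* A finite minimum is attained, because the feasible set is closed and contains large multiples of $I$, and $F$ is lower semicontinuous with $F(q)\ge\sum_iq_i$.

Choose $c>0$ with $K+cI\succ0$, and substitute $x_i=1/(q_i+c)$. By Fact 2, the feasible set becomes the convex set

$$\{x\in(0,1/c]^d:\ \operatorname{diag}(x)\preceq(K+cI)^{-1}\},$$

and the objective becomes

$$\sum_i\Big(\frac1{x_i}-c\Big)+\sum_i\frac{b_i^2}{c}\Big(\frac1{1-cx_i}-1\Big).$$

The first sum is strictly convex. The second is convex, with $+\infty$ allowed as a value. So the midpoint of two distinct minimizers would be feasible and strictly better, which is impossible.

*(b) Stationary pairs are optimal.* Let $(p,Z)$ satisfy (9), and let $q$ be feasible. By Fact 1 and AM–GM,

$$F(q)=\langle Z,Q\rangle+\sum_i\Big((1-Z_{ii})\,q_i+\frac{b_i^2}{q_i}\Big)\;\ge\;\langle Z,K\rangle+2\sum_i|b_i|\sqrt{1-Z_{ii}}.$$

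The termwise bound also holds at $q_i=0$ under our convention. By (9), equality holds at $q=p$. So $p$ is a minimizer, and $P=\overline P$ by (a).

*(c) A stationary pair exists.* For $\delta\in(0,1]$, consider

$$\sum_i\Big(q_i+\frac{b_i^2+\delta}{q_i}\Big)-\delta\log\det(Q-K)$$

on the open set where $q>0$ and $Q\succ K$. This function tends to $+\infty$ at the boundary and at infinity, so it has a minimizer $p$. Put $Z=\delta(P-K)^{-1}\succ0$. Setting the gradient to zero, and using the definition of $Z$, we get

$$b_i^2+\delta=(1-Z_{ii})\,p_i^2,\qquad\langle Z,P-K\rangle=\delta d.$$

Hence $0<Z_{ii}<1$, so $Z$ is bounded uniformly in $\delta$. So is $p$, because

$$\operatorname{tr}P=\langle Z,K\rangle+\delta d+\sum_i(1-Z_{ii})\,p_i\;\le\;\langle Z,K\rangle+d+\sum_i\sqrt{b_i^2+1}.$$

Any limit point of $(p,Z)$ as $\delta\to0$ satisfies (9). ∎

#### A.4.1 Convergence to stationarity

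**Proof of Proposition 4.** In the rescaled variables, (4) reads

$$\dot p_i=-\tfrac\gamma2\,p_i\,\big(\partial_iF(p)-Z_{ii}\big),\qquad 0\preceq Z\perp P-K\succeq0.$$

The function $t'\mapsto\langle Z(t),P(t')-K\rangle$ is minimized at $t$, so $\langle Z,\dot P\rangle=0$ almost everywhere. Therefore

$$\frac{dF}{dt}=\sum_i(\partial_iF-Z_{ii})\,\dot p_i=-\frac\gamma2\sum_ip_i(\partial_iF-Z_{ii})^2\le0.$$

Let $\bar p$ be the minimizer, and define $D(t):=\sum_i\big[\bar p_i\log(\bar p_i/p_i)-\bar p_i+p_i\big]\ge0$, with $0\log0=0$. Since $F$ is convex and $\langle Z,\overline P-P\rangle=\langle Z,\overline P-K\rangle\ge0$,

$$\dot D=-\frac\gamma2\Big[\langle\nabla F(p),p-\bar p\rangle+\langle Z,\overline P-P\rangle\Big]\le-\frac\gamma2\big[F(p)-F(\bar p)\big].$$

Integrating, and using that $F(p(t))$ is non-increasing, gives

$$F(p(t))-F(\bar p)\le\frac{2D(0)}{\gamma t}.$$

Thus $p(t)$ is bounded, and by lower semicontinuity each of its limit points is a minimizer. Theorem 3(a) gives $p(t)\to\bar p$. ∎
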